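# THE INTRINSIC DIMENSION OF ACTIVE SUBSPACES FOR LOG-GAUSSIAN COMPLIANCE WITH NONNEGATIVE COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of gradient samples needed for an active subspace is governed by the intrinsic dimension and the eigenvalue gaps of a matrix $E$, which are usually unknown. We bound these quantities a priori for the compliance of a diffusion problem with a log-Gaussian coefficient, and for sums of such compliances. We assume that the covariance of the log-coefficient takes values in $[0,\sigma^2]$.

The intrinsic dimension of $E$ is then at most $e^{\sigma^2}$, and the best response surface along the mean gradient explains at least the fraction $\sigma^2/(e^{\sigma^2}-1)$ of the variance. For the span of $n$ sampled gradients, the worst-case expected fraction is exactly this number times $n/(n+e^{\sigma^2}-1)$. All three constants are optimal. We also show that the relative gap between the two largest eigenvalues has a positive lower bound that depends only on $\sigma$; this bound is explicit for $\sigma^2\le 1.29$. None of the bounds depends on the domain, the mesh, the correlation length or the number of parameters.

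**Key words.** active subspaces, intrinsic dimension, eigenvalue gaps, response surfaces, log-Gaussian random fields, effective resistance

**AMS subject classification.** 15A18, 35J25, 60E15, 60G60, 65C05, 65D15

## 1. Introduction

Let $f:\mathbb R^m\to\mathbb R$ be a function of a standard Gaussian vector $X$. An *active subspace* of $f$ is a dominant eigenspace of
$$E\equiv\mathbf E\left[\nabla f(X)\nabla f(X)^T\right],$$
and a *response surface* approximates $f$ by a function of the coordinates in this subspace [6].

Holodnak, Ipsen and Smith [9] bound the number of gradient samples needed to compute an active subspace. Their bound involves an eigenvalue gap and the *intrinsic dimension* $\mathsf{intdim}(E)\equiv\mathsf{trace}(E)/\|E\|_2$. They also propose a family of test problems. The basic member is the compliance $\int u$, where $-\nabla\cdot(a\nabla u)=1$ and $a$ is log-Gaussian. Functions of this kind have been observed to vary mostly in one direction. To obtain $W$ active directions, they add $W$ independent compliances.

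We ask how large the intrinsic dimension of these test problems can be, if one may choose $W$, the covariances, the domain and the mesh. It is natural to expect growth with $W$, or with decreasing correlation length. For nonnegative covariances there is no such unbounded growth. The supremum is $e^{\sigma^2}$, where $\sigma^2$ bounds the pointwise variance of $\ln a$.

The sampling bounds in [7, 9, 10, 11, 17] take spectral information about $E$ and a bound on the gradient as given. For lognormal diffusion, there are sparse polynomial approximation rates under summability conditions on the expansion of the field [1], and quantitative homogenization results for stationary fields [5]. We know of no earlier bound on $\mathsf{intdim}(E)$, or on the first eigenvalue gap, that is uniform over covariances.

The closest earlier result is due to Rossignol [15]. He considers networks with independent resistances in $[1,\Lambda]$. He shows that the Walsh expansion of the effective resistance is concentrated on low levels, and that the Efron–Stein inequality is sharp up to a factor depending only on $\Lambda$. Theorem 3.1 is a Gaussian counterpart that admits correlated and unbounded coefficients, has optimal constants, and bounds the weight of the first level.

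### 1.1. Our contributions

For compliances whose log-coefficient has a covariance with values in $[0,\sigma^2]$ (Assumptions 1.1), we prove:

1. Optimal bounds on the intrinsic dimension of $E$ and on the variance of $f$ (Theorem 3.1).
2. The exact worst-case accuracy of the best response surface over the span of $n$ sampled gradients (Theorem 3.2).
3. A uniform gap between the two largest eigenvalues of $E$, for every $\sigma$ (Theorem 3.3). Hence the dominant direction can be computed from a number of samples that depends only on $\sigma$ and the tolerances (Corollary 3.4).

The main new tool is an inequality between the Hessians and gradients at two arbitrary points,
$$\left|\mathsf{trace}\left(\nabla^2f(x)\,\nabla^2f(y)\right)\right|\le\sigma^2\,\nabla f(x)^T\nabla f(y).\tag{1.1}$$

### 1.2. Outline

Section 2 recalls sampled subspaces and response surfaces, and introduces an extremal function. Section 3 states the bounds, and Section 4 applies them to the test problems. Section 5 lists open questions. The proofs are in Appendix A.

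### 1.3. Assumptions and notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb 1$ for a vector of ones. The following abstract setting covers differential equations, their discretizations, and networks.

**Assumptions 1.1.** *Let $(S,\mu)$ be a sigma-finite measure space, and let $\mathcal H=L^2(S,\mu;\mathbb R^d)$ have inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal D\subset\mathcal H$ be a closed subspace and $q\in\mathcal D$. Let $\sigma>0$ and $m\ge2$, and let $\phi:S\to\mathbb R^m$ be measurable with*
$$0\le C(s,t)\equiv\phi(s)^T\phi(t)\le\sigma^2\qquad\text{for all }s,t\in S.\tag{1.2}$$
*With $a_x(s)\equiv\exp(\phi(s)^Tx)$, the* compliance *is*
$$f(x)\equiv\max_{p\in\mathcal D}\left\{2\langle q,p\rangle-\langle p,a_xp\rangle\right\}.\tag{1.3}$$
*We assume that $f$ is not constant, and that $X$ is standard Gaussian in $\mathbb R^m$.*

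Thus $C$ is the covariance of $\ln a_X$. We denote by $\mathcal F_\sigma$ the class of all such $f$, for all choices of $S,\mu,d,\mathcal D,q,m,\phi$. The eigenvalues of $E$ are $\lambda_1\ge\dots\ge\lambda_m$. We abbreviate
$$g\equiv-\nabla f,\qquad \bar g\equiv\mathbf E[g(X)],\qquad \beta\equiv e^{\sigma^2}-1,\qquad\kappa\equiv\sigma^2/\beta.$$

## 2. Review of sampled subspaces and response surfaces

### 2.1. Sampled subspaces

For independent copies $X_1,\dots,X_n$ of $X$, set
$$G\equiv\begin{pmatrix}g(X_1)&\cdots&g(X_n)\end{pmatrix},\qquad \widehat E\equiv\tfrac1nGG^T,\qquad \widehat g\equiv\tfrac1nG\mathbb 1.$$
Algorithm 1 in [9] returns a dominant eigenspace of $\widehat E$, which is contained in $\mathsf{range}(G)$. We need the following perturbation bound.

**Theorem 2.1** (Theorem 3.4 in [10], with $k=1$). *If $\|\widehat E-E\|_2<(\lambda_1-\lambda_2)/4$, then the largest eigenvalue of $\widehat E$ is simple, and the angle $\theta$ between the dominant eigenspaces of $E$ and $\widehat E$ satisfies*
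$$\sin\theta\le4\|\widehat E-E\|_2/(\lambda_1-\lambda_2).$$

### 2.2. Response surfaces

Let $P$ be the orthogonal projector onto a subspace $\mathcal V\subset\mathbb R^m$. The response surface over $\mathcal V$ with the smallest mean squared error is $\mathbf E[f(X)\mid PX]$. It explains the following fraction of the variance:
$$\mathsf{ev}(\mathcal V)\equiv1-\frac{\min_h\mathbf E\left[(f(X)-h(PX))^2\right]}{\mathsf{Var}(f)}=\frac{\mathsf{Var}\left(\mathbf E[f(X)\mid PX]\right)}{\mathsf{Var}(f)}.$$
This measure increases with $\mathcal V$. It reflects the error due to the subspace, and not the error made in fitting a surface.

Integration by parts gives $\mathbf E[f(X)X]=-\bar g$. So the affine surface $\mathbf E[f]-\bar g^TPx$ has mean squared error $\mathsf{Var}(f)-|P\bar g|^2$, and
$$\mathsf{ev}(\mathcal V)\ge|P\bar g|^2/\mathsf{Var}(f).\tag{2.1}$$
The use of $\bar g$ as a ridge direction goes back to average derivative estimation [8].

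### 2.3. An extremal function

Take counting measure on $S=\{1,\dots,m\}$, $d=1$, $\mathcal D=\mathcal H$, $q=\mathbb 1$, and let $\phi(i)$ be $\sigma$ times the $i$th unit vector. This gives the member
$$f_m(x)\equiv\sum_{i=1}^me^{-\sigma x_i}\tag{2.2}$$
of $\mathcal F_\sigma$, for which
$$\bar g=\sigma e^{\sigma^2/2}\,\mathbb 1,\qquad E=\sigma^2e^{\sigma^2}\left(\beta I+\mathbb 1\mathbb 1^T\right),\qquad\mathsf{Var}(f_m)=m\beta e^{\sigma^2}.\tag{2.3}$$
In particular, $\lambda_k/\lambda_1=\beta/(m+\beta)$ for $2\le k\le m$. Section 4.2 shows that positive multiples of $f_m$ occur among the test problems.

## 3. A priori bounds

### 3.1. Intrinsic dimension

**Theorem 3.1.** *If Assumptions 1.1 hold, then*
$$\mathsf{trace}(E)\le e^{\sigma^2}|\bar g|^2\le e^{\sigma^2}\lambda_1\tag{3.1}$$
*and*
$$\frac{1-e^{-\sigma^2}}{\sigma^2}\,\mathsf{trace}(E)\le\mathsf{Var}(f)\le\frac{e^{\sigma^2}-1}{\sigma^2}\,|\bar g|^2.\tag{3.2}$$
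*For $f=f_m$, the first inequality in (3.1) and both inequalities in (3.2) are equalities. Furthermore,*
$$\sup_{\mathcal F_\sigma}\mathsf{intdim}(E)=e^{\sigma^2},\qquad\frac{\beta}{k+\beta}\le\sup_{\mathcal F_\sigma,\ m\ge k}\frac{\lambda_k}{\lambda_1}\le\frac{\beta}{k-1}\quad(k\ge2).\tag{3.3}$$

*Proof.* See Section A.2. □

Theorem 3.1 has two consequences for the class $\mathcal F_\sigma$.

1. It takes a large variance to produce $k$ eigenvalues of comparable size. The inequality $\lambda_k\ge\lambda_1/2$ requires $\sigma^2\ge\ln((k+1)/2)$, and it is attainable once $\sigma^2\ge\ln(k+1)$.
2. The Gaussian Poincaré inequality $\mathsf{Var}(f)\le\mathsf{trace}(E)$ loses at most the factor $\sigma^2/(1-e^{-\sigma^2})\le1+\sigma^2$. So for fixed $\sigma$ there is no superconcentration in the sense of [4].

### 3.2. Accuracy of response surfaces

**Theorem 3.2.** *If Assumptions 1.1 hold and $n\ge1$, then*
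$$\mathsf{ev}(\mathsf{span}\,\bar g)\ge\kappa,\qquad\mathbf E\left[\mathsf{ev}(\mathsf{range}\,G)\right]\ge\mathbf E\left[\mathsf{ev}(\mathsf{span}\,\widehat g)\right]\ge\frac{\kappa\,n}{n+\beta}.\tag{3.4}$$
*These constants are optimal for every $\sigma$ and $n$. Specifically, for $f=f_m$:*

1. *Every subspace $\mathcal V$ of dimension $k$ satisfies $\mathsf{ev}(\mathcal V)\le\kappa+(1-\kappa)k/m$.*
2. *$\mathbf E[\mathsf{ev}(\mathsf{range}\,G)]\to\kappa n/(n+\beta)$ as $m\to\infty$.*

*Proof.* See Section A.3. □

In the worst case, therefore, no subspace of bounded dimension improves on the mean gradient. Likewise, the span of $n$ gradients does not improve on their average. Note that Theorem 3.2 is about these subspaces, and not about the dominant eigenvector.

### 3.3. The first eigenvalue gap

The trace bound (3.1) forces $\lambda_2<\lambda_1$ only when $\sigma^2<\ln2$. Nevertheless, there is a uniform gap for every $\sigma$.

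**Theorem 3.3.** *Let $\eta(\sigma)\equiv\inf_{\mathcal F_\sigma}(\lambda_1-\lambda_2)/\lambda_1$.*

1. *For every $\sigma>0$, we have $0<\eta(\sigma)\le2/(e^{\sigma^2}+1)$.*
2. *If $\tau\equiv1.1\,(e^{\sigma^2/2}-1)<1$, which holds for $\sigma^2\le1.29$, then $\eta(\sigma)\ge1-\tau\sqrt{2-\tau^2}$.*

*Proof.* See Section A.4. □

The positivity in item 1 is proved by compactness, which gives no formula for $\eta(\sigma)$.

**Corollary 3.4.** *Let Assumptions 1.1 hold, and let $0<\epsilon,\delta<1$. If*
$$n\ge\frac{16\,e^{6\sigma^2}}{\delta\,\epsilon^2\,\eta(\sigma)^2},$$
*then with probability at least $1-\delta$, the dominant eigenspaces of $E$ and $\widehat E$ are one-dimensional and their angle satisfies $\sin\theta\le\epsilon$.*

*Proof.* See Section A.5. □

The constant is pessimistic. However, the bound needs no information about $E$. It also needs no bound on $\nabla f$, which is unbounded already for $f_m$.

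## 4. The test problems

### 4.1. Problems that satisfy the assumptions

*Diffusion.* Let $S\subset\mathbb R^d$ be a bounded domain, and let $u_0\in H_0^1(S)$ solve $-\Delta u_0=1$. Take $\mathcal D=\nabla H^1_0(S)$ and $q=\nabla u_0$. The maximizer in (1.3) is $\nabla u$, where $u\in H^1_0(S)$ solves $-\nabla\cdot(a_x\nabla u)=1$. Hence $f=\int_Su$.

*Finite elements.* Replace $H_0^1(S)$ by a finite element space, and $u_0$ by its discrete counterpart. A quadrature rule with positive weights changes only the measure $\mu$. Interpolating nodal values of $\ln a$ with convex weights preserves (1.2).

*Sums.* For a sum of $W$ independent compliances, take the disjoint union of the sets $S$ and the direct sum of the spaces $\mathcal D$. The covariance between different components is zero. So **the sum belongs to $\mathcal F_\sigma$ with the same $\sigma$**, regardless of $W$.

*Networks.* Let $S$ be the edge set of a finite connected graph with conductances $a_x$, and let $\mathcal D$ consist of the discrete gradients. If $\langle q,\nabla u\rangle$ is the difference of $u$ at two vertices, then $f$ is the effective resistance between them.

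### 4.2. Attainment of the bounds

Adding $W=m$ independent compliances with the constant covariance $\sigma^2$ gives a multiple of $f_m$.

A single diffusion equation, on any bounded domain, does so too. Choose levels $0=t_0<\dots<t_m=\infty$ so that the layers $S_i=\{t_{i-1}\le u_0<t_i\}$ carry equal shares of $\int_S|\nabla u_0|^2$. This is possible because $\nabla u_0=0$ almost everywhere on each level set. Put $a_x=e^{\sigma x_i}$ on $S_i$.

Let $F$ be continuous and piecewise linear, with $F(0)=0$ and slope $e^{-\sigma x_i}$ on $(t_{i-1},t_i)$. Then $u=F(u_0)$ satisfies $a_x\nabla u=\nabla u_0$, so it solves the equation. Hence $f=\int_S a_x^{-1}|\nabla u_0|^2$, which is a multiple of $f_m$.

### 4.3. The problem with ten summands

The experiments in [9, Section 6] use $W=10$ and $m=3495$. The covariances are exponential and rational quadratic, with variance one, on the unit square. (We read the latter with its usual negative exponent.) Their values lie in $[e^{-2},1]$.

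Discarding eigenvalues below $10^{-12}$ changes the entries of the covariance matrices by less than $10^{-12}$, and does not increase the diagonal. So (1.2) holds with $\sigma=1$ for the discretizations of Section 4.1. Without solving any equation, we obtain
$$\mathsf{intdim}(E)\le e,\qquad\frac{\lambda_2}{\lambda_1}<0.88,\qquad\frac{\lambda_{10}}{\lambda_1}<0.2,\qquad\mathsf{ev}(\mathsf{span}\,\bar g)>0.58.$$
With $n=100$ samples, $\mathbf E[\mathsf{ev}(\mathsf{span}\,\widehat g)]>0.57$.

This is compatible with the gap after the tenth eigenvalue reported in [9]. It shows that the ten directions cannot be equally important, and that a single direction explains more than half of the variance. The same bounds hold for a million summands.

### 4.4. The sign of the covariance

The lower bound in (1.2) cannot be dropped. Use $2m$ copies of one equation, with spatially constant log-coefficients $\pm\sigma x_i$ for $1\le i\le m$. Then $|C|\le\sigma^2$, and $f$ is a multiple of $\sum_i\cosh(\sigma x_i)$. Here $\bar g=0$ and $E$ is a multiple of the identity, so $\mathsf{intdim}(E)=m$. Negative correlations thus give test problems with any number of equally important directions, at any variance.

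## 5. Conclusions

For a log-Gaussian compliance with nonnegative covariance, the pointwise variance alone limits the intrinsic dimension and guarantees a dominant direction. Adding independent copies does not remove these limits.

Two questions remain open. The first is whether $\eta(\sigma)\ge e^{-c\sigma^2}$ for some constant $c$ and all large $\sigma$, which would match the form of the upper bound in Theorem 3.3. The second concerns output functionals that differ from the load, such as the boundary average in [6]. These are differences of two compliances, and our results do not cover them.

## Appendix A. Auxiliary results and proofs

### A.1. Auxiliary results

Assumptions 1.1 hold throughout. The maximizer $p_x\in\mathcal D$ of (1.3) is characterized by
$$\langle p,a_xp_x\rangle=\langle p,q\rangle\qquad\text{for all }p\in\mathcal D.\tag{A.1}$$
Since $|\phi|\le\sigma$, we have $e^{-\sigma|x|}\le a_x\le e^{\sigma|x|}$. Therefore $p_x$ is smooth in $x$, and its derivatives grow at most exponentially. This justifies the differentiations under expectations below.

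Set $v_x\equiv a_x^{1/2}p_x$ and $w_x\equiv|v_x|^2$, so that $f(x)=\|v_x\|^2$. Let $\Pi_x$ be the orthogonal projector onto $a_x^{1/2}\mathcal D$. The reflection $R_x\equiv2\Pi_x-I$ is self-adjoint and orthogonal, and $R_xv_x=v_x$.

For $h\in\mathbb R^m$ and bounded measurable $\chi:S\to\mathbb R$, write
$$\psi_h\equiv\phi^Th,\qquad Y_\chi(x)\equiv\int_S\chi\,w_x\,d\mu.$$

The first lemma is a form of the classical sensitivity formulas; see [15, Lemma 2.3] for networks. The reflection is familiar from the theory of composites [13].

**Lemma A.1.** *We have $g(x)=\int_S\phi\,w_x\,d\mu$ and $\partial_hY_\chi(x)=-\langle\psi_hv_x,R_x\chi v_x\rangle$.*

*Proof.* Differentiating (A.1) gives $a_x^{1/2}\partial_hp_x=-\Pi_x\psi_hv_x$. Hence
$$\partial_hv_x=\tfrac12\psi_hv_x-\Pi_x\psi_hv_x=-\tfrac12R_x\psi_hv_x.$$
The formula for $\partial_hY_\chi$ follows from $Y_\chi=\langle v_x,\chi v_x\rangle$. For $\chi=1$ it reads $\partial_hf=-\langle\psi_hv_x,v_x\rangle$. □

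By a *kernel* we mean a finite sum $K(s,t)=\sum_i\chi_i(s)\chi_i'(t)$ with bounded measurable factors. Define
$$[K](x,y)\equiv\iint K(s,t)\,w_x(s)\,w_y(t)\,d\mu(s)\,d\mu(t)=\sum_iY_{\chi_i}(x)\,Y_{\chi_i'}(y).$$
Lemma A.1 and (1.2) give
$$[C](x,y)=g(x)^Tg(y),\qquad[C^2]\le\sigma^2[C].\tag{A.2}$$

**Lemma A.2** (Two-point inequality). *For every kernel $K$ and all $x,y\in\mathbb R^m$,*
$$\Big|\sum_i\nabla Y_{\chi_i}(x)^T\nabla Y_{\chi'_i}(y)\Big|\le[C^2](x,y)^{1/2}\,[K^2](x,y)^{1/2}.$$
*In particular, (1.1) holds.*

*Proof.* Identify $\mathcal H\otimes\mathcal H$ with $L^2(S\times S;\mathbb R^{d\times d})$, and set $V=v_x\otimes v_y$. By Lemma A.1, the sum equals
$$\sum_{i,j}\langle\phi_jv_x,R_x\chi_iv_x\rangle\,\langle\phi_jv_y,R_y\chi_i'v_y\rangle=\big\langle CV,(R_x\otimes R_y)\,KV\big\rangle,$$
where $C$ and $K$ act by pointwise multiplication. The operator $R_x\otimes R_y$ is orthogonal, $\|CV\|^2=[C^2]$, and $\|KV\|^2=[K^2]$. Now apply the Cauchy–Schwarz inequality.

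For (1.1), take $K=C$, note that $Y_{\phi_i}=-\partial_if$, and use (A.2). □

With $x=y$, inequality (1.1) says $\|\nabla^2f\|_F\le\sigma|g|$. Since $f$ is not constant, Gronwall's inequality shows that $g$ vanishes nowhere and that
$$\ln|g|\ \text{ is $\sigma$-Lipschitz.}\tag{A.3}$$

Let $X'$ be an independent copy of $X$, and $X^{(r)}\equiv rX+\sqrt{1-r^2}\,X'$ for $0\le r\le1$. We use the standard Gaussian interpolation identity [4],
$$\frac{d}{dr}\mathbf E\left[F_1(X)F_2(X^{(r)})\right]=\mathbf E\left[\nabla F_1(X)^T\nabla F_2(X^{(r)})\right],\tag{A.4}$$
for smooth functions whose derivatives grow at most exponentially. Define
$$J_K(r)\equiv\mathbf E\left[[K](X,X^{(r)})\right].$$
Lemma A.2, (A.2), (A.4) and the Cauchy–Schwarz inequality give
$$|J_K'|\le\sigma\,J_C^{1/2}\,J_{K^2}^{1/2}.\tag{A.5}$$

The last auxiliary result is an analytic extension. Its bound is in terms of $|g|$ rather than $f$, which is what makes it uniform.

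**Lemma A.3.** *Let $0\le\chi\le\sigma$, $x\in\mathbb R^m$ and $|h|=1$. Then $\zeta\mapsto Y_\chi(x+\zeta h)$ extends holomorphically to the disc $|\zeta|<1/(3\sigma)$, where its modulus is at most $3Y_\chi(x)+3|g(x)|$.*

*Proof.* The matrix $Q=\int\phi\phi^Tw_x\,d\mu$ satisfies $\|Q\|_F^2=[C^2](x,x)$. So (A.2) gives
$$\|\psi_hv_x\|^2=h^TQh\le\sigma|g(x)|.$$
Put $b=e^{\zeta\psi_h}-1$. On the disc,
$$|b|\le(e^{1/3}-1)\,|\psi_h|/\sigma\le|\psi_h|/(2\sigma)\le\tfrac12.$$
For real $\zeta$, (A.1) shows that $y=a_x^{1/2}p_{x+\zeta h}$ solves $(I+\Pi_xb)\,y=v_x$, and
$$Y_\chi(x+\zeta h)=\int_S\chi\,(1+b)\,y^Ty\,d\mu.$$
Since $\|\Pi_xb\|\le\frac12$, these two formulas define a holomorphic extension after complexifying $\mathcal H$. Moreover, $y-v_x=-(I+\Pi_xb)^{-1}\Pi_xb\,v_x$, so
$$\|y-v_x\|^2\le4\|bv_x\|^2\le\|\psi_hv_x\|^2/\sigma^2\le|g(x)|/\sigma.$$
The modulus of the extension is therefore at most
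$$\tfrac32\int\chi|y|^2\,d\mu\le3Y_\chi(x)+3\sigma\|y-v_x\|^2\le3Y_\chi(x)+3|g(x)|.\qquad\square$$

### A.2. Proof of Theorem 3.1

We integrate a differential inequality along the Gaussian interpolation. Reverse curvature inequalities of this type have been used for variance bounds by Tanguy [16].

*The inequalities.* By (A.2) and (A.4),
$$J_C(0)=|\bar g|^2,\qquad J_C(1)=\mathsf{trace}(E),\qquad\mathsf{Var}(f)=\int_0^1J_C(r)\,dr.$$
By (1.1) and (A.4), $J_C'\le\sigma^2J_C$. Hence
$$e^{-\sigma^2(1-r)}\,\mathsf{trace}(E)\le J_C(r)\le e^{\sigma^2r}\,|\bar g|^2.\tag{A.6}$$
Setting $r=1$ gives the first inequality in (3.1). The second holds because $E-\bar g\bar g^T$ is positive semi-definite. Integrating (A.6) gives (3.2).

*The suprema.* By (3.1), $\mathsf{intdim}(E)\le e^{\sigma^2}$ and
$$(k-1)\lambda_k\le\mathsf{trace}(E)-\lambda_1\le\beta\lambda_1.$$
The equality cases follow from (2.3). For $f_m$, the intrinsic dimension is $me^{\sigma^2}/(m+\beta)$, which tends to $e^{\sigma^2}$. For $f_k$, we have $\lambda_k/\lambda_1=\beta/(k+\beta)$. □

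Inequality (3.1) also controls the fourth moment of $g$. By (A.3) and the Gaussian logarithmic Sobolev inequality, the function $t\mapsto t^{-1}\ln\mathbf E[|g|^t]$ has derivative at most $\sigma^2/2$ for $t>0$. This is Herbst's argument [2, Section 5.4]. Comparing $t=2$ with $t=4$ gives
$$\mathbf E\left[|g|^4\right]\le e^{4\sigma^2}\,\mathsf{trace}(E)^2\le e^{6\sigma^2}\lambda_1^2.\tag{A.7}$$

### A.3. Proof of Theorem 3.2

*Lower bounds.* By (2.1) and (3.2),
$$\mathsf{ev}(\mathcal V)\ge\kappa\,|P\bar g|^2/|\bar g|^2.$$
This proves the claim for $\mathsf{span}\,\bar g$.

The vectors $g(X_j)$ are nonzero, and their inner products are nonnegative by (A.2). So $\widehat g\ne0$. By (3.1),
$$\mathbf E\left[|\widehat g|^2\right]=|\bar g|^2+\tfrac1n\left(\mathsf{trace}(E)-|\bar g|^2\right)\le(1+\beta/n)\,|\bar g|^2.$$
The Cauchy–Schwarz inequality now gives
$$\mathbf E\left[\frac{(\widehat g^T\bar g)^2}{|\widehat g|^2}\right]\ge\frac{\left(\mathbf E[\widehat g^T\bar g]\right)^2}{\mathbf E[|\widehat g|^2]}\ge\frac{n}{n+\beta}\,|\bar g|^2.$$
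Since $\widehat g\in\mathsf{range}(G)$, this proves (3.4).

*Arbitrary subspaces.* Let $f=f_m$, and let $P$ have rank $k$. From
$$\mathbf E\left[e^{-\sigma x_i}\big|_{x=X}\;\middle|\;PX\right]=e^{\sigma^2/2}\exp\left(-\sigma(PX)_i-\sigma^2P_{ii}/2\right)$$
and (2.3), we obtain
$$\mathsf{ev}(\mathcal V)=\frac1{m\beta}\sum_{i,j}\left(e^{\sigma^2P_{ij}}-1\right).$$
For $|t|\le1$, the power series gives $e^{\sigma^2t}-1\le\sigma^2t+(\beta-\sigma^2)t^2$. Since $|P_{ij}|\le1$ and $\sum_{i,j}P_{ij}^2=k$,
$$\mathsf{ev}(\mathcal V)\le\kappa\,\frac{\mathbb 1^TP\mathbb 1}{m}+(1-\kappa)\,\frac km.\tag{A.8}$$
Item 1 follows from $\mathbb 1^TP\mathbb 1\le m$.

*Sampled subspaces.* After scaling, the entries of $G$ are independent and identically distributed, with mean $1$ and variance $\beta$. As $m\to\infty$, the law of large numbers gives, in probability,
$$\tfrac1mG^TG\to\beta I+\mathbb 1\mathbb 1^T,\qquad\tfrac1mG^T\mathbb 1\to\mathbb 1,$$
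where the limits have dimension $n$. So the projector onto $\mathsf{range}(G)$ satisfies
$$\frac{\mathbb 1^TP\mathbb 1}{m}\to\mathbb 1^T\left(\beta I+\mathbb 1\mathbb 1^T\right)^{-1}\mathbb 1=\frac n{n+\beta}.$$
The left side lies in $[0,1]$, so its expectation converges as well. Item 2 follows from (A.8) and (3.4). □

### A.4. Proof of Theorem 3.3

The upper bound on $\eta(\sigma)$ comes from $f_2$. For the lower bounds, scale $q$ so that $\lambda_1=1$.

*Splitting a direction.* We start as in the proof of the Perron–Frobenius theorem. In the span of two leading orthonormal eigenvectors of $E$, choose a unit vector $\xi$ orthogonal to $\bar g$. Then $\xi^TE\xi\ge\lambda_2$.

Let $\mathcal K$ be the closed convex cone generated by the vectors $\phi(s)$. Let $\xi_+$ be the point of $\mathcal K$ nearest to $\xi$, and set $\xi_-=\xi_+-\xi$. The optimality conditions for $\xi_+$ say that $\xi_-\perp\xi_+$ and $\psi_{\xi_-}\ge0$. Since $C\ge0$, also $\psi_{\xi_+}\ge0$. Moreover, $|\xi_++\xi_-|=1$.

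The functions $Z_\pm\equiv\xi_\pm^Tg=Y_{\psi_{\xi_\pm}}$ therefore satisfy
$$Z_\pm\ge0,\qquad Z_++Z_-\le|g|,\qquad\mathbf E[Z_+]=\mathbf E[Z_-],$$
and
$$\lambda_2\le\mathbf E\left[(Z_+-Z_-)^2\right]\le\mathbf E\left[(Z_++Z_-)^2\right]\le1.\tag{A.9}$$
In particular,
$$4\,\mathbf E[Z_+Z_-]\le1-\lambda_2.\tag{A.10}$$

**Proof of item 1.** A small gap would force $Z_+$ and $Z_-$ to have nearly disjoint supports. We exclude this by localization to a line, where the functions are analytic. Localization and analyticity were combined in this way, for sublevel set estimates, by Nazarov, Sodin and Volberg [14].

We use the following lemma of Lovász and Simonovits [12]. *If $F_+,F_-$ are continuous integrable functions on $\mathbb R^m$ with positive integrals, then there are points $x',x''$ and an affine function $\ell\ge0$ on $[0,1]$ such that, for both signs,*
$$\int_0^1\ell(t)^{m-1}F_\pm\big((1-t)x'+tx''\big)\,dt>0.$$

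*Lower bound for the means.* Set $c=e^{-3\sigma^2}/12$ and $c_1=c\,e^{-\sigma^2/2}$. Suppose that $\eta(\sigma)=0$. Then for each integer $j\ge1$ there is a member of $\mathcal F_\sigma$ with $1-\lambda_2\le4c^2/j^2$, and hence $\lambda_2\ge\frac12$.

Let $U=Z_++Z_-$. Hölder's inequality, (A.7) and (A.9) give
$$\mathbf E[U]\ge\mathbf E[U^2]^{3/2}\,\mathbf E[U^4]^{-1/2}\ge2^{-3/2}e^{-3\sigma^2}>4c.$$
So $\mathbf E[Z_\pm]>2c$. By (3.1), $c_1\mathbf E[|g|]\le c$. By (A.10),
$$j\,\mathbf E[\min(Z_+,Z_-)]\le j\,\mathbf E[Z_+Z_-]^{1/2}\le c.$$
Consequently, for both signs,
$$\mathbf E\left[Z_\pm-c_1|g|-j\min(Z_+,Z_-)\right]>0.\tag{A.11}$$

*Localization.* Apply the lemma to the two integrands in (A.11), multiplied by the Gaussian density. This yields a line $x_j+th_j$ with $|h_j|=1$, and a probability measure $\nu_j$ in the variable $t$, for which both inequalities (A.11) remain true.

The measure $\nu_j$ is either a point mass, or has a density equal to $e^{-t^2/2}$ times a log-concave function. Choose $x_j$ so that $\nu_j$ has mean zero. By the Brascamp–Lieb inequality [3], $\nu_j$ and all its exponential tilts have variance at most one. Hence
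$$\int|t|\,d\nu_j\le1,\qquad\int e^{\alpha t}\,d\nu_j\le e^{\alpha^2/2}\quad(\alpha\in\mathbb R).\tag{A.12}$$

Define $z_{\pm,j}(t)=Z_\pm(x_j+th_j)/|g(x_j)|$. By (A.3),
$$e^{-\sigma|t|}\le\frac{|g(x_j+th_j)|}{|g(x_j)|}\le e^{\sigma|t|},\qquad0\le z_{\pm,j}(t)\le e^{\sigma|t|}.$$
The localized inequalities, (A.12) and Jensen's inequality give
$$\int z_{\pm,j}\,d\nu_j\ge c_1e^{-\sigma},\qquad\int\min(z_{+,j},z_{-,j})\,d\nu_j\le\frac{2e^{\sigma^2/2}}{j}.\tag{A.13}$$

*Passage to the limit.* Apply Lemma A.3 at every point of the line. The local extensions agree on their overlaps. So $z_{\pm,j}$ is holomorphic in the strip $|\mathrm{Im}\,\zeta|<1/(3\sigma)$, with modulus at most $6e^{\sigma|\mathrm{Re}\,\zeta|}$.

By Montel's theorem and (A.12), along a subsequence $z_{\pm,j}\to z_\pm$ locally uniformly in the strip, and $\nu_j\to\nu$ weakly. As a weak limit of log-concave measures, $\nu$ is log-concave. So its support is a point or an interval.

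The exponential moments (A.12) allow us to pass to the limit in (A.13):
$$\int z_+\,d\nu>0,\qquad\int z_-\,d\nu>0,\qquad\int\min(z_+,z_-)\,d\nu=0.$$
Thus $z_+z_-=0$ on the support of $\nu$. If the support is a point, one factor vanishes there. If it is an interval, one factor vanishes identically, by analyticity. In both cases one of the first two integrals is zero, a contradiction. □

**Proof of item 2.** Let $\psi^+$ and $\psi^-$ be the positive and negative parts of $\psi_\xi$. Since $\psi_\xi=\psi_{\xi_+}-\psi_{\xi_-}$, we have
$$\psi^\pm\le\psi_{\xi_\pm}\le\sigma|\xi_\pm|.$$
The positive and negative parts of $\psi_\xi\otimes\psi_\xi$ are the kernels
$$K_+=\psi^+\otimes\psi^++\psi^-\otimes\psi^-,\qquad K_-=\psi^+\otimes\psi^-+\psi^-\otimes\psi^+.$$
The four products have disjoint supports, and $|\xi_+|^2+|\xi_-|^2=1$. So
$$\sup K_++\sup K_-\le\sigma^2\left(\max_\pm|\xi_\pm|^2+|\xi_+||\xi_-|\right)\le\tfrac{1+\sqrt2}2\,\sigma^2\le(1.1\,\sigma)^2.$$

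*A differential inequality.* For $\epsilon>0$, put $A_\pm(r)=(J_{K_\pm}(r)+\epsilon)^{1/2}$. Fix $r_0$ and set
$$K=\frac{K_+}{2A_+(r_0)}-\frac{K_-}{2A_-(r_0)}.$$
Then $(A_+-A_-)'(r_0)=J_K'(r_0)$. Since $K_+K_-=0$,
$$J_{K^2}(r_0)\le\tfrac14\left(\sup K_++\sup K_-\right)\le(0.55\,\sigma)^2.$$
Now (A.5), (A.6) and $|\bar g|\le1$ give
$$(A_+-A_-)'(r_0)\le0.55\,\sigma^2e^{\sigma^2r_0/2}.$$
At $r=0$ we have $A_+^2-A_-^2=(\xi^T\bar g)^2=0$. Integrate over $[0,1]$ and let $\epsilon\to0$, to obtain $D\equiv A_+(1)-A_-(1)\le\tau$.

*Conclusion.* At $r=1$ and $\epsilon=0$, (A.9) gives
$$A_+^2-A_-^2=\xi^TE\xi\ge\lambda_2,\qquad A_+^2+A_-^2=\mathbf E\left[Y_{|\psi_\xi|}^2\right]\le\mathbf E\left[(Z_++Z_-)^2\right]\le1.$$
Hence $D\ge0$ and $(A_++A_-)^2\le2-D^2$. The function $t\sqrt{2-t^2}$ increases on $[0,1]$, so
$$\lambda_2\le D\sqrt{2-D^2}\le\tau\sqrt{2-\tau^2}.\qquad\square$$

### A.5. Proof of Corollary 3.4

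Independence and (A.7) give
$$\mathbf E\left[\|\widehat E-E\|_F^2\right]\le\tfrac1n\,\mathbf E\left[|g|^4\right]\le e^{6\sigma^2}\lambda_1^2/n.$$
By Markov's inequality, with probability at least $1-\delta$,
$$\|\widehat E-E\|_2\le\epsilon\,\eta(\sigma)\,\lambda_1/4\le\epsilon\,(\lambda_1-\lambda_2)/4.$$
Now apply Theorem 2.1. □
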